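# Sharp Singular Value Decay for the Stochastic Steady-State Diffusion Problem with Nondegenerate Analytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well the solution of a diffusion problem in $d$ space dimensions can be approximated in low rank when its uniformly positive coefficient is affine in $m$ uniformly distributed random variables. Suppose that the coefficient is analytic in space, and that the domain has an analytic boundary or is a polygon or convex polytope. Let $\kappa\ge1$ be the largest rank of the Jacobian of the modes divided by the mean. We prove that for every nonzero source term the $n$th singular value of the solution is at least $\exp(-Cn^{1/\kappa})$. An upper bound with the same exponent holds if $\kappa=\min(m,d)$, the source is analytic, and the domain has an analytic boundary or is a polygon. For the standard benchmarks on a square, with exponential or squared exponential covariance, the singular values are therefore $\exp(-\Theta(\sqrt n))$ for every fixed $m\ge2$ and every admissible variance. Down to the discretization error, the rank needed for accuracy $\epsilon$ is of exact order $\log^2(1/\epsilon)$.

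## 1. Introduction

The stochastic Galerkin solution of a diffusion equation with a random coefficient can be stored as a matrix, with rows indexed by spatial basis functions and columns by stochastic ones. Low-rank Krylov and multigrid solvers [5, 7, 14] keep this matrix in factored form and truncate it during the iteration. Their cost is governed by the decay of its singular values. The same is true of solvers with quasi-optimal ranks [24], and reduced basis methods depend in a similar way on the related Kolmogorov widths. Elman and Su [7] computed the singular values for two benchmark problems and, on that evidence, described the decay as exponential.

The available theory consists mainly of upper bounds. Polynomial approximation in $m$ random variables gives $\exp(-n^{1/m}/C)$ [2, 14]. Bachmayr and Cohen [2] improved the exponent to $1/(m-1)$ for partitions of unity and proved exponential decay for a $2\times2$ checkerboard. For analytic data one can approximate in space instead. This gives the exponent $1/d$ when there are no corners (see, e.g., [17]), and $1/3$ on polygons by $hp$ finite elements [11]. Lower bounds are known for classes of source terms [18], for particular examples with infinitely many parameters [3], for constructed holomorphic maps [16], and for wave problems [10]. None of them applies to a given coercive problem with one source term and a truncated Karhunen–Loève (KL) expansion. They leave open whether the solution of such a problem is much more compressible than the upper bounds indicate.

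In this study we find the true exponent. We first prove a lower bound $\exp(-Cn^{1/\kappa})$, where $\kappa\ge 1$ counts the functionally independent ratios of a mode to the mean. It holds for **every** nonzero source in $H^{-1}$. It requires a smoothness and transversality condition that is automatic for analytic coefficients on polygons, convex polytopes and domains with analytic boundary. We then show that, for analytic data on a polygon, the exponent $1/3$ in the upper bound can be replaced by $1/2$. For analytic data with $\kappa=\min(m,d)$, on a polygon or a domain with analytic boundary, the two bounds give
$$
s_n=\exp\big(-\Theta(n^{1/\min(m,d)})\big),
$$
with constants depending on the problem. The benchmarks of [7] satisfy these hypotheses, so their singular values do not decay exponentially once $m\ge2$.

The lower bound replaces the diffusion problem by a unitary evolution, generated by the mean-preconditioned operator, whose states behave like plane waves. This is the phase mixing known from cold plasma oscillations [4], and we use Cook's argument [6] to control it. The spectrum of such preconditioned operators was identified in [8]. The upper bound combines analyticity in the logarithm of the radius, in the spirit of [1, 15], with the complex Riemann function [23]. For harmonic functions, the exponent $1/2$ on polygons was obtained in [12].

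The paper is organized as follows. Section 2 states the problem and the assumptions. Section 3 proves the lower and upper bounds and transfers them to the Galerkin matrix. Section 4 treats the benchmark problems, and Section 5 gives conclusions.

## 2. Model problem

Let $D\subset\mathbb R^d$ be a bounded connected Lipschitz domain, and consider
$$
-\nabla\cdot(c(x,\xi)\nabla u(x,\xi))=f(x)\ \text{ in }D,\qquad u=0\ \text{ on }\partial D,\qquad c(x,\xi)=c_0(x)+\sum_{l=1}^m\xi_lc_l(x). \tag{2.1}
$$
The data are real, $f\in H^{-1}(D)$, and the $c_l$ are continuous on $\overline D$. The KL weights are absorbed into the $c_l$. The vector $\xi\in\Gamma=[-1,1]^m$ has a density $\rho$ that is bounded below by a positive constant near the origin, as the uniform density is. We assume $c>0$ on $\overline D\times\Gamma$. Then
$$
y=(c_1,\dots,c_m)/c_0\qquad\text{satisfies}\qquad \sum_l|y_l(x)|\le\beta<1 .
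$$
The letter $C$ denotes positive constants that may depend on all these data, including $m$, but not on $n$ or $\xi$.

Equip $V=H_0^1(D)$ with $(v,w)_V=\int_Dc_0\nabla v\cdot\nabla w$. For complex functions we keep this form bilinear, so that $\|v\|_V^2=(v,\bar v)_V$. Define $g\in V$ and the operator $B(\xi)$ on $V$ by
$$
(g,v)_V=\langle f,v\rangle,\qquad (B(\xi)w,v)_V=\int_Dc_0\,(\xi\cdot y)\,\nabla w\cdot\nabla v .
$$
The operator $B(\xi)$ is linear in $\xi$ and self-adjoint for real $\xi$, and $\|B(\xi)\|\le\beta|\xi|_\infty$. Hence
$$
u(\xi)=\sum_{j\ge0}(-B(\xi))^jg \tag{2.2}
$$
on a complex neighborhood of $\Gamma$.

### 2.1. Singular values

Let $H$ be $L^2(D)$ or $V$. Denote by $s_1(H)\ge s_2(H)\ge\cdots$ the singular values of $u\in H\otimes L^2_\rho(\Gamma)$. The best rank-$n$ error $\delta_n$ and the Kolmogorov width $d_n$ are given by
$$
\delta_n(H)^2=\sum_{j>n}s_j(H)^2=\min_{\dim W\le n}\int_\Gamma\operatorname{dist}_H(u(\xi),W)^2\rho\,d\xi,\qquad
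d_n(H)=\inf_{\dim W\le n}\ \sup_{\xi\in\Gamma}\operatorname{dist}_H(u(\xi),W).
$$
Clearly $s_{n+1}\le\delta_n\le d_n$, and each quantity for $L^2$ is at most a constant times the one for $V$. The terms of degree at most $p$ in (2.2) lie in a space of dimension at most $(p+1)^m$. This gives the known bound [2]
$$
d_n(V)\le\frac{\|g\|_V}{1-\beta}\,\beta^{\lfloor n^{1/m}\rfloor}. \tag{2.3}
$$

Let $u_{hp}$ be the stochastic Galerkin solution, computed with linear or multilinear elements on a shape-regular quasi-uniform mesh of size $h$ and with orthonormal polynomials of total degree at most $p$. Its coefficients form a matrix $U\in\mathbb R^{N_x\times N_\xi}$, where $N_\xi=\binom{m+p}{m}$. We write $\epsilon_{hp}$ for the norm of $u-u_{hp}$ in $L^2(D)\otimes L^2_\rho(\Gamma)$.

### 2.2. Assumptions

Let $\varphi$ be $C^2$ near $\overline D$. Call $\lambda\in\mathbb R$ a *regular level* of $\varphi$ if there is a smooth compactly supported vector field $X_0$, whose flow maps $D$ onto itself, such that $X_0\cdot\nabla\varphi>0$ on $\overline D\cap\{\varphi=\lambda\}$. By compactness, the same field works for all nearby levels.

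**Assumption S.** The mean $c_0$ is Lipschitz, $y$ is $C^2$ near $\overline D$, and the Jacobian $Dy$ has rank at least $\kappa\ge1$ a.e. in $D$. For some unit vector $\theta_0\in\mathbb R^m$, the function $\theta_0\cdot y$ has nonzero gradient a.e. in $D$, and all but countably many of its levels are regular.

**Lemma 2.1.** *Let $D$ have an analytic boundary, or be a polygon or a convex polytope. Let $c_0,\dots,c_m$ be analytic near $\overline D$, and suppose $Dy$ has rank $\kappa\ge1$ at one point of $D$. Then Assumption S holds.*

*Proof.* A nonzero analytic function vanishes only on a null set. So the rank is at least $\kappa$ a.e., and any nonconstant $\varphi=\theta_0\cdot y$ has nonzero gradient a.e.

Divide $\overline D$ into strata: $D$ and $\partial D$ in the analytic case, and $D$ and the relatively open faces otherwise. An analytic function has finitely many critical values on a compact set [22]. Hence only finitely many $\lambda$ are critical values of $\varphi$ restricted to a stratum, where the values at vertices count as critical.

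For any other $\lambda$, each point of $\overline D\cap\{\varphi=\lambda\}$ has a neighborhood carrying a smooth field that is tangent to all strata and increases $\varphi$. For a polygon or polytope, take a constant vector parallel to the face containing the point. A partition of unity gives $X_0$. ∎

## 3. Low-rank approximation

A space that approximates $u(\xi)$ to accuracy $e^{-Ck}$ must also approximate the first $O(k)$ terms of (2.2), and hence the functions $e^{iB(\omega)}g$ with $|\omega|\le k$. We will show that approximating these functions requires a dimension of order $k^\kappa$.

### 3.1. An auxiliary evolution

Let Assumption S hold. For $\theta\in\mathbb R^m$ put $\varphi=\theta\cdot y$, $B=B(\theta)$, and
$$
w(t)=e^{itB}g,\qquad q(t)=e^{-it\varphi}\nabla w(t).
$$
Then $\int c_0|q(t)|^2=\|g\|_V^2$ and $q(-t)=\overline{q(t)}$.

**Lemma 3.1.** *For $a\in V$ let $A_\theta(t)=\int_Dc_0\,a\,q(t)\cdot\nabla\varphi$. Then*
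$$
|A_\theta(t)-A_\theta(T)|\le 2\|g\|_V\|a\|_V/T,\qquad t\ge T>0. \tag{3.1}
$$
*In particular, $q(t)\cdot\nabla\varphi$ has a weak limit $\eta_\theta$ in $L^2(D)$ as $t\to\infty$.*

*Proof.* Let $v(t)=t^{-1}e^{-it\varphi}a$. Then
$$
\nabla v=-itv\nabla\varphi+t^{-1}e^{-it\varphi}\nabla a,\qquad \nabla v'=-i\varphi\nabla v-iv\nabla\varphi-t^{-1}\nabla v .
$$
Since $(w',v)_V=i\int c_0\varphi\nabla w\cdot\nabla v$, we get
$$
\frac{d}{dt}(w,v)_V=\int c_0\nabla w\cdot(-iv\nabla\varphi-t^{-1}\nabla v)=-t^{-2}\int c_0\,q\cdot\nabla a .
$$
Also $(w,v)_V=-iA_\theta(t)+t^{-1}\int c_0\,q\cdot\nabla a$. Integration from $T$ to $t$ gives (3.1). The weak limit exists because $q$ is bounded and $c_0V$ is dense in $L^2(D)$. ∎

To treat every source term, we must show that $\eta_{\theta_0}$ cannot vanish. This takes two steps, in both of which $\theta=\theta_0$.

**Lemma 3.2.** *Suppose $\eta_{\theta_0}=0$. Suppose one field $X_0$ shows that all levels in $[\lambda_0-4\delta,\lambda_0+4\delta]$ are regular. Then, for every $\psi\in C_c^\infty(\lambda_0-\delta,\lambda_0+\delta)$,*
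$$
\nabla\psi(B)g=0\quad\text{a.e. on }\{|\varphi-\lambda_0|\ge4\delta\}.
$$

*Proof.* Subtracting $\lambda_0$ from $\varphi$ and $B$ does not change $q$, so let $\lambda_0=0$. Put $I=(-\delta,\delta)$ and $D_\lambda=\{x\in D:\varphi(x)>\lambda\}$.

Choose $\chi\in C_c^\infty(-4\delta,4\delta)$ with $0\le\chi\le1$ and $\chi=1$ on $[-3\delta,3\delta]$. Let $\Psi_\tau$ be the flow of $\chi(\varphi)X_0/(X_0\cdot\nabla\varphi)$. This field is $C^1$ near $\overline D$, and its orbits lie in those of $X_0$. Thus $\Psi_\tau$ maps $D$ onto itself, $D\Psi_\tau=\mathrm{Id}+O(\tau)$, and $\varphi$ increases along the flow with speed $\chi(\varphi)$. In particular $\Psi_\lambda D_0=D_\lambda$ for $|\lambda|\le2\delta$.

*Step 1: a closed space of gradients.* The map $x\mapsto x'=\Psi_{-2\varphi(x)}x$ is a $C^1$ involution of $D\cap\{|\varphi|\le\delta\}$. It has bounded derivative and reverses the sign of $\varphi$. Define
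$$
Ev(x)=\begin{cases}v(x),&\varphi(x)>0,\\ (1+\varphi(x)/\delta)\,v(x'),&-\delta<\varphi(x)\le0,\\ 0,&\text{otherwise.}\end{cases}
$$
For $v\in C_c^\infty(D)$, and hence for all $v\in V$, we have $Ev\in V$ and $\|Ev\|_V\le C\|v\|_{H^1(D_0)}$. Since $E^2=E$, the space $EV$ is closed, and on it
$$
\|v\|_V\le C\big(\|\nabla v\|_{L^2(D_0)}+\|v\|_{L^2(D)}\big).
$$
The embedding $V\subset L^2(D)$ is compact, so $v\mapsto\nabla v|_{D_0}$ has closed range on $EV$. This range is $\mathcal G=\{\nabla v|_{D_0}:v\in V\}$. Consequently there is a bounded linear map $S:\mathcal G\to V$ with $\nabla SG=G$ on $D_0$.

*Step 2: a degenerate elliptic problem.* Fix a real $F\in L^2(D)^d$ that vanishes outside $\{\varphi\ge4\delta\}$. For $\lambda\in I$ and $0<\varepsilon<\delta$, minimize
$$
\mathcal E(Y)=\int_{D_\lambda}c_0\Big(\tfrac12(\varphi-\lambda+\varepsilon)|\nabla Y|^2-F\cdot\nabla Y\Big)
$$
over real $Y\in V$. After pulling back by $\Psi_\lambda$, this is a coercive problem on $\mathcal G$ whose coefficients depend continuously on $\lambda$. Applying $S$ and pushing forward gives a minimizer $Y=Y^\varepsilon_\lambda$ that is continuous in $\lambda$ and satisfies $\|Y\|_V\le C\|\nabla Y\|_{L^2(D_\lambda)}$. In this step, constants are independent of $\lambda$ and $\varepsilon$.

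The weight $\varphi-\lambda+\varepsilon$ is at least $3\delta$ where $F\ne0$. Therefore
$$
\mathcal W:=\int_{D_\lambda}c_0(\varphi-\lambda+\varepsilon)|\nabla Y|^2=\int c_0F\cdot\nabla Y\le C\mathcal W^{1/2},
$$
and so $\mathcal W\le C$.

Now compare $Y$ with $Y\circ\Psi_\tau$ for $0<\tau<\delta$. The linear term of $\mathcal E$ is unchanged. In the quadratic term, substitute $\tilde x=\Psi_\tau x\in D_{\lambda+\tau}$. The change in $c_0$ and the Jacobian factors contribute at most a factor $1+C\tau$. The new weight is at most $\varphi(\tilde x)-\lambda+\varepsilon$, and it is smaller by exactly $\tau$ where $\varphi(\tilde x)<2\delta$. Minimality gives
$$
0\le C\tau\mathcal W-\tau\int_{\{\lambda+\tau<\varphi<2\delta\}}c_0|\nabla Y|^2 .
$$
Divide by $\tau$ and let $\tau\to0$. On $\{\varphi\ge2\delta\}$ the weight is at least $\delta$, so altogether $\|Y^\varepsilon_\lambda\|_V\le C$.

Let $(Y_\lambda)$ be a weak limit point in $L^2(I;V)$ as $\varepsilon\to0$. For a.e. $\lambda$ it satisfies
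$$
\int_{D_\lambda}c_0(\varphi-\lambda)\nabla Y_\lambda\cdot\nabla v=\int_Dc_0F\cdot\nabla v\qquad\text{for all }v\in V. \tag{3.2}
$$

*Step 3: a test function.* Suppose first that $Y\in C_c^\infty(I\times D)$. Put $J(x)=Y_{\varphi(x)}(x)$ where $\varphi(x)\in I$, and $J=0$ elsewhere. The function $z(t,x)=\int_{\lambda<\varphi(x)}e^{-it\lambda}\psi(\lambda)Y_\lambda(x)\,d\lambda$ lies in $V$, and
$$
\nabla z(t)=\int_Ie^{-it\lambda}\psi(\lambda)1_{D_\lambda}\nabla Y_\lambda\,d\lambda+e^{-it\varphi}\psi(\varphi)J\,\nabla\varphi . \tag{3.3}
$$
The one-dimensional trace inequality along the flow gives
$$
|J(x)|^2\le C\int_0^\delta\big(|Y_{\varphi(x)}|^2+|\nabla Y_{\varphi(x)}|^2\big)(\Psi_\tau x)\,d\tau .
$$
Integrate over $x$, and substitute first $\tilde x=\Psi_\tau x$ and then $\lambda=\varphi(\tilde x)-\tau$. This yields $\|J\|_{L^2(D)}\le C\|Y\|_{L^2(I;V)}$. By density, (3.3) defines $z\in C^1(\mathbb R;V)$, with some $J\in L^2(D)$, for the family $Y$ of Step 2 as well.

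*Step 4: conclusion.* Let $\hat\psi(t)=\int e^{-it\lambda}\psi(\lambda)\,d\lambda$. The last term of (3.3) cancels in $i\varphi\nabla z+\nabla z'$. So by (3.2),
$$
\frac d{dt}(w,z)_V=\int c_0\nabla w\cdot(i\varphi\nabla z+\nabla z')=i\hat\psi(t)\int c_0F\cdot\nabla w(t). \tag{3.4}
$$
As $t\to\pm\infty$, the first term of (3.3) tends to zero in $L^2$ by the Riemann–Lebesgue lemma. The second contributes $\int c_0\psi(\varphi)J\,q(t)\cdot\nabla\varphi$ to $(w,z)_V$. This tends to zero too, because $\eta_{\theta_0}=0$ and $q(-t)=\overline{q(t)}$.

Integrating (3.4) over $\mathbb R$ and using $\int\hat\psi(t)e^{itB}dt=2\pi\psi(B)$, we obtain $\int c_0F\cdot\nabla\psi(B)g=0$. Since $F$ is arbitrary, the claim holds on $\{\varphi\ge4\delta\}$. The same argument for $-\varphi$ covers $\{\varphi\le-4\delta\}$. ∎

**Lemma 3.3.** *If $f\ne0$, then $\eta_{\theta_0}\ne0$.*

*Proof.* Suppose $\eta_{\theta_0}=0$. Let $\psi$ be smooth with compact support in the open set of regular levels, and put $v=\psi(B)g$.

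Take a smooth nonnegative partition of unity $\{\chi_j\}$ with $\operatorname{supp}\chi_j\subset(j\delta-\delta,j\delta+\delta)$, and let $v_j=\chi_j(B)v$. For small $\delta$, Lemma 3.2 applies to every nonzero $v_j$ and to $Bv_j$. Hence
$$
Z_j=\nabla(B-j\delta)v_j-(\varphi-j\delta)\nabla v_j
$$
vanishes outside $\{|\varphi-j\delta|<4\delta\}$, and $\int c_0|Z_j|^2\le25\delta^2\|v_j\|_V^2$. At most eight of these sets contain a given point, and $\sum_j\|v_j\|_V^2\le\|v\|_V^2$. Since $\sum_jZ_j=\nabla Bv-\varphi\nabla v$, letting $\delta\to0$ gives
$$
\nabla Bv=\varphi\nabla v. \tag{3.5}
$$

The same identity holds with $e^{it\lambda}\psi(\lambda)$ in place of $\psi$. Solving the resulting differential equation gives $\nabla e^{itB}v=e^{it\varphi}\nabla v$. Thus, for every $t$,
$$
\nabla v\cdot\nabla\varphi=e^{-it\varphi}\,\nabla(e^{itB}v)\cdot\nabla\varphi=\frac1{2\pi}\int\hat\psi(s)e^{is\varphi}\,q(t+s)\cdot\nabla\varphi\,ds .
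$$
The right side tends weakly to zero as $t\to\infty$, so $\nabla v\cdot\nabla\varphi=0$. Taking the curl of (3.5) shows that $\nabla v$ is also parallel to $\nabla\varphi$. Since $\nabla\varphi\ne0$ a.e., we get $v=0$.

The spectral measure of $g$ is therefore carried by a countable set. As $g\ne0$, the operator $B$ has a real eigenvector $v$, say $Bv=\lambda v$. Test this equation with $\chi_\varepsilon v$, where $\chi_\varepsilon=\max(-1,\min(1,(\varphi-\lambda)/\varepsilon))$. This gives
$$
\int c_0(\varphi-\lambda)\chi_\varepsilon|\nabla v|^2\le\int_{\{0<|\varphi-\lambda|<\varepsilon\}}c_0|v|\,|\nabla v|\,|\nabla\varphi|\longrightarrow0\qquad(\varepsilon\to0).
$$
So $\nabla v=0$ a.e. outside the null set $\{\varphi=\lambda\}$. Hence $v=0$, a contradiction. ∎

### 3.2. Lower bound

We now vary the direction $\theta$. The last step of the next proof is a trace argument that is standard in the theory of widths [20].

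**Lemma 3.4.** *Let Assumption S hold and $f\ne0$. There is $C\ge1$ with the following property. For every $n\ge1$ and every subspace $W\subset L^2(D;\mathbb C)$ of dimension at most $n$, there is $\omega\in\mathbb R^m$ such that*
$$
0<|\omega|\le k:=Cn^{1/\kappa},\qquad \operatorname{dist}_{L^2}\big(e^{iB(\omega)}g,W\big)\ge C^{-1}k^{-1-\kappa/2}. \tag{3.6}
$$

*Proof.* Let $\varphi_0=\theta_0\cdot y$. At almost every point of $D$ we can choose $\theta_1,\dots,\theta_{\kappa-1}$ so that the gradients of $\theta_0\cdot y,\dots,\theta_{\kappa-1}\cdot y$ are independent. On a small ball about that point, these functions are the first $\kappa$ coordinates of a bi-Lipschitz chart whose image lies in a cube of side $2\pi$. Countably many such balls cover almost all of $D$. By Lemma 3.3, one of them supports a function $a\in C_c^\infty$ with
$$
5\gamma:=\Big|\int c_0\,a\,\eta_{\theta_0}\Big|>0 .
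$$

Let $\mathcal L$ be the lattice generated by the corresponding vectors $\theta_0,\dots,\theta_{\kappa-1}$, and define
$$
\ell_\omega(v)=\int_Dc_0\,a\,e^{-i\omega\cdot y}\,\nabla\varphi_0\cdot\nabla v .
$$
Bessel's inequality in the chart and integration by parts give, respectively,
$$
\sum_{\omega\in\mathcal L}|\ell_\omega(v)|^2\le C_B^2\|v\|_V^2,\qquad|\ell_\omega(v)|\le C(1+|\omega|)\|v\|_{L^2}. \tag{3.7}
$$

Fix $T$ so that the right side of (3.1) is at most $\gamma$. Then $|A_{\theta_0}(T)|\ge4\gamma$. At this fixed time $A_\theta(T)$ is continuous in $\theta$, so $|A_\theta(T)|\ge3\gamma$ for $\theta$ near $\theta_0$. By (3.1), $|A_\theta(t)|\ge2\gamma$ for these $\theta$ and all $t\ge T$. Moreover, $\ell_{t\theta}(e^{itB(\theta)}g)$ differs from $A_\theta(t)$ by at most $C|\theta-\theta_0|$, uniformly in $t$. So there is an open cone $\mathcal C$ containing $\theta_0$ such that
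$$
|\ell_\omega(e^{iB(\omega)}g)|\ge\gamma\qquad\text{for }\omega\in\mathcal C,\ |\omega|\ge T. \tag{3.8}
$$

For large $k$, the set $\mathcal L_k=\{\omega\in\mathcal L\cap\mathcal C:T\le|\omega|\le k\}$ has $N\asymp k^\kappa$ elements. Choose the constant in $k=Cn^{1/\kappa}$ so that $N\ge4C_B^2\|g\|_V^2\,n/\gamma^2$. Define $\mathcal Tv=(\ell_\omega(v))_{\omega\in\mathcal L_k}$. By (3.7), $\mathcal T$ extends to a map from $L^2(D;\mathbb C)$ to $\mathbb C^N$ with norm at most $Ck^{1+\kappa/2}$.

Let $\Pi$ be the orthogonal projection of $\mathbb C^N$ onto $\mathcal TW$. Its trace is at most $n$, so some coordinate vector $\mathbf e_\omega$ has $\|\Pi\mathbf e_\omega\|^2\le n/N$. For this $\omega$ let $\mathbf v=\mathcal Te^{iB(\omega)}g$. Then $\|\mathbf v\|\le C_B\|g\|_V$, so the $\omega$-entry of $\Pi\mathbf v$ has modulus at most $\gamma/2$. By (3.8), $\operatorname{dist}(\mathbf v,\mathcal TW)\ge\gamma/2$. Dividing by the norm of $\mathcal T$ gives (3.6). ∎

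It remains to return from the evolution to the diffusion problem. We also keep track of the size of the fluctuation.

**Theorem 3.5.** *Let Assumption S hold, and let $f\in H^{-1}(D)$ be nonzero. Then*
$$
\delta_n(L^2)\ge\exp(-Cn^{1/\kappa}),\qquad s_n(L^2)\ge\exp(-Cn^{1/\kappa}),\qquad n\ge1. \tag{3.9}
$$
*For the coefficient $c_0+\sigma\sum_l\xi_lc_l$ with $0<\sigma\le1$, we have $\delta_n(L^2)\ge(\sigma/2)^{Cn^{1/\kappa}}$, with $C$ independent of $\sigma$.*

*Proof.* The solution for the scaled coefficient is $u(\sigma\xi)$. Let $\dim W\le n$, and let $P$ be the $L^2$-orthogonal projection onto the complement of the complexification of $W$. Put
$$
\Delta_W^2=\int_\Gamma\|Pu(\sigma\xi)\|_{L^2}^2\,\rho\,d\xi,\qquad P_j(\xi)=P(-B(\xi))^jg .
$$
Each $P_j$ is a homogeneous polynomial of degree $j$, and $\|P_j(\xi)\|\le C_0|\xi|_\infty^j$.

Take $\omega$ and $k$ from Lemma 3.4, and let $\theta=\omega/|\omega|$. In the series
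$$
Pe^{iB(\omega)}g=\sum_j\frac{(-i|\omega|)^j}{j!}P_j(\theta),
$$
the terms with $j>j_0$ sum to at most $C_0e^{ek-j_0}$ in norm. Choose $j_0=\lceil Ak\rceil$, with a fixed $A$ so large that this is at most half the lower bound in (3.6). Then
$$
\|P_j(\theta)\|\ge e^{-C_1k}\qquad\text{for some }j\le j_0. \tag{3.10}
$$

Every Hilbert-space-valued polynomial $\mathcal P$ of degree at most $M$, where $M\ge1$, satisfies
$$
\sup_{\zeta\in\mathbb C^m,\ |\zeta|_\infty\le1}\|\mathcal P(\zeta)\|\le K^M\Big(2^{-m}\int_\Gamma\|\mathcal P\|^2\Big)^{1/2} \tag{3.11}
$$
with $K=K(m)\ge1$. Indeed, its Legendre expansion has at most $(M+1)^m$ terms, and the normalized Legendre polynomial of degree $\nu$ is bounded by $6^\nu$ on the unit disc.

Fix $r\le1/(2K)$ so small that $\rho$ is bounded below on $r\Gamma$. For $M\ge j_0$, apply (3.11) to $\mathcal P(\zeta)=\sum_{\nu\le M}P_\nu(\sigma r\zeta)$. On $\Gamma$ this polynomial differs from $Pu(\sigma r\zeta)$ by at most $C_0(\sigma r)^M$. Cauchy's estimate on the complex line through $\theta$, together with (3.10), gives
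$$
(\sigma r)^{j_0}e^{-C_1k}\le(\sigma r)^j\|P_j(\theta)\|\le C_2K^M\Delta_W+C_0\sigma^{j_0}2^{-M}.
$$
Take $M=\lceil A'k\rceil$, with a fixed $A'\ge A$ so large that the last term is at most half the left side. Then $\Delta_W\ge\sigma^{j_0}e^{-C_3k}$. This proves both statements about $\delta_n$.

Finally let $\sigma=1$. By (2.3) and the bound just proved, $\delta_N\le\delta_n/2$ for $N=\lceil Cn^{m/\kappa}\rceil$. Then $Ns_n^2\ge\delta_n^2-\delta_N^2\ge\frac34\delta_n^2$, which gives the bound for $s_n$. ∎

### 3.3. Upper bound

In this subsection $f,c_0,\dots,c_m$ are analytic near $\overline D$, and $D$ either has an analytic boundary or is a polygon. We use two regularity theorems.

- Solutions of strongly elliptic Dirichlet problems with analytic data are analytic in the interior and up to analytic parts of the boundary [19].
- On a bounded Lipschitz domain, $\|v\|_{H^{3/2}}\le C\|\Delta v\|_{L^2}$ for $v\in H_0^1$ [13].

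**Lemma 3.6.** *Every point of $\overline D$ other than a vertex has a complex neighborhood to which all $u(\cdot,\xi)$, $\xi\in\Gamma$, extend holomorphically with a common bound.*

*Proof.* By (2.2), $u$ is holomorphic in $\xi$ on a complex neighborhood of $\Gamma$, where we may assume $\operatorname{Re}c>0$. As a function of $(x,\operatorname{Re}\xi,\operatorname{Im}\xi)$ it therefore solves the strongly elliptic equation $-\nabla_x\cdot(c\nabla_xu)-\Delta_\xi u=f$, and it vanishes for $x\in\partial D$. By [19] it is jointly analytic away from the vertices. The claim follows from the compactness of $\Gamma$. ∎

Now place a vertex at the origin, so that $D$ is locally the sector $0<\vartheta<\alpha$ with $\alpha<2\pi$. The function $v=\sqrt c\,u$ satisfies
$$
\Delta v=Qv+\tilde f,\qquad Q=\Delta\sqrt c/\sqrt c,\qquad\tilde f=-f/\sqrt c .
$$
Regard the data as functions of the independent complex variables $z=x_1+ix_2$ and $z^*=x_1-ix_2$. After a dilation independent of $\xi$, we may assume the following: $D$ agrees with the sector in $|x|<2$; the functions $c^{\pm1/2}$, $Q$, $\tilde f$ are holomorphic and uniformly bounded for $|z|,|z^*|<2$; and $|Q|\le1/10$ there.

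For real points write $z=e^{-\zeta}$, with $\zeta=t-i\vartheta$ and $t=-\log|x|$. Let $\Sigma_a=\{\zeta:|\arg(\zeta-a)|<\pi/4\}$.

**Lemma 3.7.** *For $t>8$ and $0<\vartheta<\alpha$, each of $\partial_tu$ and $\partial_\vartheta u$ has the form*
$$
H_1(\zeta,\bar z)+H_2(\bar\zeta,z), \tag{3.12}
$$
*where $H_1,H_2$ are holomorphic on the product of $\Sigma_2$ and the unit disc, and $|H_i(\zeta,\cdot)|\le C|\zeta|$ uniformly in $\xi$.*

*Proof.* We first continue $v$ in the variable $t$. On the half-strip $t>0$, $0<\vartheta<\alpha$,
$$
v_{tt}+v_{\vartheta\vartheta}=G[v]:=e^{-2t}(Qv+\tilde f).
$$
The Dirichlet integral is conformally invariant, and $v$ vanishes on the two sides. So $v$ is bounded in $H^1$ of the half-strip, and $t\mapsto v(t)$ is continuous and uniformly bounded in $L^2(0,\alpha)$.

Let $\Lambda\ge1/2$ be the square root of the Dirichlet operator $-\partial_\vartheta^2$. Expansion in sines gives
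$$
v(t)=e^{-t\Lambda}v_0-(2\Lambda)^{-1}\Big(\int_0^te^{-(t-s)\Lambda}G[v](s)\,ds+\int_0^\infty e^{-s\Lambda}G[v](t+s)\,ds\Big), \tag{3.13}
$$
with $v_0$ uniformly bounded in $L^2(0,\alpha)$. The right side also makes sense for bounded holomorphic functions $\Sigma_0\to L^2(0,\alpha)$, with the first integral taken along a segment. The integral operator acting on $G$ has norm at most $2\sqrt2+2<5$. Since $|Q|\le1/10$, the right side of (3.13) is a contraction both on this space and on the bounded continuous functions on $(0,\infty)$. Hence $v$ extends holomorphically to $\Sigma_0$ with a uniform bound.

The identity $\Lambda^2v=v_{tt}-G[v]$ persists on $\Sigma_0$. By Cauchy's estimate, $v(t)$ is then bounded in $H^2(0,\alpha)$ on $\Sigma_1$. So $\nu(t)=\partial_\vartheta v(t,0)$ is holomorphic and uniformly bounded on $\Sigma_1$.

Next we recover $v$ from $\nu$. Define the Riemann function $R$ and a particular solution $v_*$ by
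$$
R(s;z,z^*)=1+\tfrac14\int_s^z\!\!\int_s^{z^*}Q(\tau,\tau^*)R(s;\tau,\tau^*)\,d\tau^*d\tau,
$$
$$
v_*(z,z^*)=\tfrac14\int_{z^*}^z\!\int_\tau^{z^*}(Qv_*+\tilde f)(\tau,\tau^*)\,d\tau^*d\tau .
$$
Both equations are contractions, with constant $2/5$, on bounded holomorphic functions on polydiscs of radius 2. Recall that $\Delta=4\partial_z\partial_{z^*}$. Thus $v_*$ solves the equation for $v$, with zero Cauchy data on $z=z^*$. The function $R$ solves the homogeneous equation, and it equals 1 when $z=s$ or $z^*=s$. We claim that for $t>8$,
$$
v=v_*(z,\bar z)+\frac1{2i}\int_\zeta^{\bar\zeta}R(e^{-s};z,\bar z)\,\nu(s)\,ds. \tag{3.14}
$$
The segment of integration lies in $\Sigma_1$. When $\partial_\zeta\partial_{\bar\zeta}$ is applied to the integral, the endpoint terms vanish by the normalization of $R$. So the right side solves the same equation as $v$. On $\vartheta=0$ it vanishes and has $\vartheta$-derivative $\nu(t)$. Both sides are analytic up to this edge, so they agree by uniqueness for the analytic Cauchy problem and analytic continuation.

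Split the integral in (3.14) at $s=2$ and multiply by $c^{-1/2}$. This writes $u$ in the form (3.12), with functions that are holomorphic and $O(|\zeta|)$ on the product of $\Sigma_1$ and the disc of radius 2. The chain rule and Cauchy's estimate give the claim for the derivatives. ∎

In (3.12), the degree needed in the second variable decreases rapidly toward the vertex. This is the source of the gain over $hp$ approximation.

**Theorem 3.8.** *Let $f,c_0,\dots,c_m$ be analytic near $\overline D$. Let $D\subset\mathbb R^d$ have an analytic boundary, or let $d=2$ and $D$ be a polygon. Then $d_n(V)\le C\exp(-n^{1/d}/C)$.*

*Proof.* For each large integer $L$ we construct a space of vector fields, of dimension $O(L^d)$ and independent of $\xi$, that approximates every $\nabla u(\xi)$ in $L^2$ to within $Ce^{-L/C}$. The fields may be discontinuous and complex. Taking real and imaginary parts and projecting orthogonally onto $\nabla V$ then gives the theorem.

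Remove the region $t>40$ at each vertex. By Lemma 3.6, the rest of $D$ splits into finitely many pieces on which Taylor polynomials of degree $L$ give the required accuracy. They contribute $O(L^d)$ dimensions.

At a vertex, conformal invariance allows us to approximate $(\partial_tu,\partial_\vartheta u)$ in $L^2(dt\,d\vartheta)$ instead. Let $t_j=40(3/2)^j$, and consider the blocks $t_j\le t<t_{j+1}$ with $t_j\le L$. On such a block $|z|\le e^{-t_j}$, and both $\zeta$ and $\bar\zeta$ lie within $t_j/4+2\pi$ of $\zeta_j=5t_j/4$. The concentric disc of twice that radius lies in $\Sigma_2$.

Expand $H_1$ in the monomials $(\zeta-\zeta_j)^a\bar z^{\,k}$. By Cauchy's estimate, the term with index $(a,k)$ is at most $Ct_j2^{-a}e^{-kt_j}$ on the block. Keeping the terms with $a<L$ and $k<L/t_j$ leaves an error of at most $Ct_j2^{-L}$. Treat $H_2$ in the same way. The total number of functions used is at most
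$$
C\sum_{t_j\le L}L\lceil L/t_j\rceil\le CL^2\sum_jt_j^{-1}=O(L^2),
$$
and the total $L^2$ error on the blocks is $O(L^{3/2}2^{-L})$.

The remaining region lies in $|x|\le e^{-L}$, and there we approximate by zero. Since $\Delta u=-(f+\nabla c\cdot\nabla u)/c$ is bounded in $L^2$, the solution is bounded in $H^{3/2}(D)\subset W^{1,4}(D)$. By Hölder's inequality, the error in this region is at most $Ce^{-L/2}$. ∎

### 3.4. Rank analysis

Combining Lemma 2.1, Theorems 3.5 and 3.8, and (2.3), we obtain the main result.

**Theorem 3.9.** *Let $D$ have an analytic boundary or be a polygon. Let $f\ne0$ and $c_0,\dots,c_m$ be analytic near $\overline D$. Suppose that $Dy$ has rank $\kappa=\min(m,d)$ at some point of $D$. Then, for $H=L^2(D)$ and for $H=H_0^1(D)$,*
$$
\exp(-Cn^{1/\kappa})\le s_n(H),\ \delta_n(H),\ d_n(H)\le C\exp(-n^{1/\kappa}/C),\qquad n\ge1 .
$$

Low-rank solvers such as that of [7] truncate in the Frobenius norm. Accordingly, define
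$$
r_\epsilon(U)=\min\{\operatorname{rank}X:\|U-X\|_F\le\epsilon\|U\|_F\}.
$$

**Corollary 3.10.** *Under the hypotheses of Theorem 3.9, there is a constant $C$, independent of $h$, $p$ and $\epsilon$, such that*
$$
C^{-1}\log^\kappa(1/\epsilon)\le r_\epsilon(U)\le C\log^\kappa(1/\epsilon)\qquad\text{whenever }C\epsilon_{hp}\le\epsilon\le\tfrac12 .
$$

*Proof.* The eigenvalues of the mass matrix are comparable to $h^d$. So the best relative rank-$n$ error of $U$ is within a fixed factor of that of $u_{hp}$ in $L^2(D)\otimes L^2_\rho(\Gamma)$. The best rank-$n$ errors of $u_{hp}$ and $u$ differ by at most $\epsilon_{hp}$, and so do their norms. Theorem 3.9 now gives the upper bound, and the lower bound for small $\epsilon$. For the remaining $\epsilon\le1/2$, use $r_\epsilon(U)\ge1$. ∎

*Remark 3.11.* Suppose Assumption S holds with $\kappa=m$, which requires $m\le d$. Then (2.3) has the optimal exponent for every nonzero $f\in H^{-1}(D)$. So no low-rank format that separates $x$ from $\xi$ can save more than a constant factor in the number of terms over polynomial expansion. The dependence on the variance is also determined in this case. For the scaled coefficient in Theorem 3.5, (2.3) holds with $\sigma\beta$ in place of $\beta$. Hence the least $n\ge1$ with $\delta_n\le\epsilon$ is of order $\big(\log(1/\epsilon)/\log(1/\sigma)\big)^m$, uniformly for $0<\epsilon\le\sigma\le1/2$.

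*Remark 3.12.* The rank condition in Theorem 3.9 cannot be dropped. For radial analytic data on a disc, $Dy$ has rank at most one. The solution is then radial, and Lemma 3.6 with polynomial approximation in the radius gives exponential decay for every $m$. The checkerboard of [2] has $Dy=0$ a.e. and also lies outside our hypotheses.

## 4. Benchmark problems

We apply the results to the two problems used in [7]. There $D=(-1,1)^2$, $f=1$, $c_0=1$, and the $\xi_l$ are independent and uniform. The functions $c_1,\dots,c_m$ are nonzero multiples of the leading eigenfunctions of a covariance with variance $\sigma^2$ and correlation length $b$. We use the exact eigenfunctions, and call $\sigma>0$ *admissible* if $c>0$ on $\overline D\times\Gamma$.

Both covariances are products of two copies of a kernel on $(-1,1)$. Let $(\mu_j,e_j)$ be the eigenpairs of that kernel, in decreasing order of $\mu_j$.

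**Lemma 4.1.** *Suppose $\mu_1>\mu_2>\mu_3$, the $e_j$ are entire, $e_1$ is even and nonconstant, and $e_2$ is odd. Then $Dy$ has rank $\min(m,2)$ at some point of $D$.*

*Proof.* Up to nonzero factors, $c_1=e_1(x_1)e_1(x_2)$ and
$$
c_2=\alpha_1e_2(x_1)e_1(x_2)+\alpha_2e_1(x_1)e_2(x_2),\qquad(\alpha_1,\alpha_2)\ne0 .
$$
The case $m=1$ is clear. For $m\ge2$, put $P=e_1e_1'$ and $W=e_1e_2'-e_1'e_2$. Then
$$
\det(\nabla c_1,\nabla c_2)=\alpha_2P(x_1)W(x_2)-\alpha_1W(x_1)P(x_2).
$$
The function $P$ is odd, $W$ is even, and neither vanishes identically. The two terms have opposite parity in $x_1$, so they cannot cancel. ∎

### 4.1. Exponential covariance

For $\sigma^2\exp(-\|x-x'\|_1/b)$, the one-dimensional eigenpairs are explicit [9]. The eigenvalues are simple, and the eigenfunctions are alternately cosines and sines with nonzero frequencies, beginning with a cosine. So Lemma 4.1 applies.

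### 4.2. Squared exponential covariance

For $\sigma^2\exp(-\|x-x'\|_2^2/b^2)$, the one-dimensional kernel is strictly totally positive. Its eigenvalues are therefore positive and simple, and $e_j$ has exactly $j-1$ sign changes [21]. By reflection symmetry, $e_1$ is even and $e_2$ is odd. The eigenvalue equation shows that each $e_j$ is entire. It also shows that $e_1$ is not constant, because $\int_{-1}^1\exp(-(s-s')^2/b^2)\,ds'$ depends on $s$. So Lemma 4.1 applies again.

Theorem 3.9 and Corollary 3.10 now give the following.

**Theorem 4.2.** *For either covariance, fix $b>0$, $m\ge2$ and an admissible $\sigma$. Then, in both $L^2(D)$ and $H_0^1(D)$,*
$$
\exp(-C\sqrt n)\le s_n\le C\exp(-\sqrt n/C),\qquad n\ge1 .
$$
*Moreover, $r_\epsilon(U)\asymp\log^2(1/\epsilon)$ for $C\epsilon_{hp}\le\epsilon\le1/2$, uniformly in $h$ and $p$. For $m=1$, the same statements hold with $n$ in place of $\sqrt n$ and $\log(1/\epsilon)$ in place of $\log^2(1/\epsilon)$.*

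On the square, $H^2$ regularity and (2.2) give $\epsilon_{hp}\le C(h+\beta^p)$. Balancing the two terms leads to $p\asymp\log(1/h)$, so $U$ has $N_\xi\asymp\log^m(1/h)$ columns. For $m\ge2$ and a tolerance equal to a sufficiently large multiple of $h$, the rank that must be kept is of exact order $\log^2(1/h)$. The ratio of $N_\xi$ to this rank thus grows like $\log^{m-2}(1/h)$.

## 5. Conclusions

We proved a lower bound on the singular values of the stochastic diffusion problem that holds for every nonzero source under Assumption S. We matched it for nondegenerate analytic data on polygons and on domains with analytic boundary, where the decay exponent is $1/\min(m,d)$. For the two benchmarks with $m\ge2$, the variance, the correlation length and the number of KL terms affect only the constants. A small variance does not produce exponential decay, and a large admissible variance does not destroy the $\log^2(1/\epsilon)$ rank bound.

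The results are asymptotic, so they are compatible with nearly exponential decay over a finite computed range. We have not determined how the constants grow with $m$, how the discrete singular values behave below the discretization error, or the ranks of the intermediate iterates of a particular solver.

## References

[1] S. Agmon and L. Nirenberg, *Properties of solutions of ordinary differential equations in Banach space*, Comm. Pure Appl. Math., 16 (1963).

[2] M. Bachmayr and A. Cohen, *Kolmogorov widths and low-rank approximations of parametric elliptic PDEs*, Math. Comp., 86 (2017).

[3] M. Bachmayr, A. Cohen, and W. Dahmen, *Parametric PDEs: sparse or low-rank approximations?*, IMA J. Numer. Anal., 38 (2018).

[4] E. M. Barston, *Electrostatic oscillations in inhomogeneous cold plasmas*, Ann. Physics, 29 (1964).

[5] P. Benner, A. Onwunta, and M. Stoll, *Low-rank solution of unsteady diffusion equations with stochastic coefficients*, SIAM/ASA J. Uncertain. Quantif., 3 (2015).

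[6] J. M. Cook, *Convergence to the Møller wave-matrix*, J. Math. and Phys., 36 (1957).

[7] H. C. Elman and T. Su, *A low-rank multigrid method for the stochastic steady-state diffusion problem*, arXiv:1612.05496, 2016.

[8] T. Gergelits, B. F. Nielsen, and Z. Strakoš, *Generalized spectrum of second order differential operators*, SIAM J. Numer. Anal., 58 (2020).

[9] R. G. Ghanem and P. D. Spanos, *Stochastic Finite Elements: A Spectral Approach*, Springer, 1991.

[10] C. Greif and K. Urban, *Decay of the Kolmogorov N-width for wave problems*, Appl. Math. Lett., 96 (2019).

[11] B. Guo and I. Babuška, *The h-p version of the finite element method*, Parts 1 and 2, Comput. Mech., 1 (1986).

[12] R. Hiptmair, A. Moiola, I. Perugia, and C. Schwab, *Approximation by harmonic polynomials in star-shaped domains and exponential convergence of Trefftz hp-dGFEM*, ESAIM Math. Model. Numer. Anal., 48 (2014).

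[13] D. Jerison and C. E. Kenig, *The inhomogeneous Dirichlet problem in Lipschitz domains*, J. Funct. Anal., 130 (1995).

[14] D. Kressner and C. Tobler, *Low-rank tensor Krylov subspace methods for parametrized linear systems*, SIAM J. Matrix Anal. Appl., 32 (2011).

[15] R. S. Lehman, *Developments at an analytic corner of solutions of elliptic partial differential equations*, J. Math. Mech., 8 (1959).

[16] Y. Li and G. Zhang, *Nearly optimal Kolmogorov widths under holomorphic mappings*, arXiv:2608.05581, 2026.

[17] C. Marcati and C. Schwab, *Exponential convergence of deep operator networks for elliptic partial differential equations*, SIAM J. Numer. Anal., 61 (2023).

[18] J. M. Melenk, *On n-widths for elliptic problems*, J. Math. Anal. Appl., 247 (2000).

[19] C. B. Morrey, Jr., and L. Nirenberg, *On the analyticity of the solutions of linear elliptic systems of partial differential equations*, Comm. Pure Appl. Math., 10 (1957).

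[20] A. Pinkus, *n-Widths in Approximation Theory*, Springer, 1985.

[21] A. Pinkus, *Spectral properties of totally positive kernels and matrices*, in Total Positivity and Its Applications, Kluwer, 1996.

[22] J. Souček and V. Souček, *Morse–Sard theorem for real-analytic functions*, Comment. Math. Univ. Carolin., 13 (1972).

[23] I. N. Vekua, *New Methods for Solving Elliptic Equations*, North-Holland, 1967.

[24] M. Bachmayr and H. Yang, *Sparse and low-rank approximations of parametric elliptic PDEs: the best of both worlds*, arXiv:2506.19584, 2025.
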